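# A SHORT PROOF OF HALL'S EXPANSION FOR FOURIER SERIES DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Hall expanded the mean integrated square error of the Fourier series estimate of a density on $(-\pi,\pi)$ which has $r+1$ integrable derivatives, those of order below $r$ agreeing at the two ends. We prove his theorem under the same hypotheses, without the Dirichlet kernel or a separate calculation of the integrated variance. The ingredients are known, and the gain is one of economy.

*Key words and phrases.* Density estimate; Fourier series; mean integrated square error; Parseval's equality.

**1. Introduction.** Commenting on work of Walter and Blum (1979), Hall (1981, Theorem 1) showed how the mean integrated square error (MISE) of a Fourier series estimate depends on the behaviour of a smooth density at $\pm\pi$. His proof, the only one we know in print, consists of two calculations. The integrated squared bias is found from the Fourier coefficients. The integrated variance is found by writing the estimate as an average of translated Dirichlet kernels, removing the translations, evaluating the norm of the kernel, and bounding the norm of the expected estimate.

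The second calculation can be omitted. If Parseval's equality is applied to the random error rather than to its mean, then the identity $|e^{ijX}|=1$ takes the place of all four steps. The whole theorem is read off from a single series, as we show in Section 2.

Hall's proof was already short, so the saving is modest, and we do not claim a new method. Exact formulae such as (2) below go back to Kronmal and Tarter (1968) and Watson (1969); see also Hart (1985), and Davis (1977) for the real line. Tsuruta (2026, Theorem 1) states the formula for general kernels on the circle and derives upper bounds from it. The integration by parts in (3) is classical, and is the same as Hall's. We have not found a proof shorter than this combination of known facts, both of which are derived below.

Section 3 is not needed for the main theorem. It gives a slightly longer ending to the proof, based on an idea of Wiener (1924), which also removes the Riemann–Lebesgue lemma and allows the $r$th derivative to be merely of bounded variation. Hall's expansions for the cosine and sine estimates, which he stated without proof, then follow under his hypotheses by reflection.

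**2. The Fourier series estimator.** Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $(-\pi,\pi)$. Put

$$\hat c_j=\hat a_j+i\hat b_j=n^{-1}\sum_{l=1}^n e^{ijX_l},\qquad 
\hat f_n(x;m)=\frac1{2\pi}+\frac1\pi\sum_{j=1}^m(\hat a_j\cos jx+\hat b_j\sin jx),$$

and denote the MISE by

$$M(n,m)=\int_{-\pi}^{\pi}E[\hat f_n(x;m)-f(x)]^2\,dx=E\int_{-\pi}^{\pi}[\hat f_n(x;m)-f(x)]^2\,dx .$$

For an integrable function $g$ write $c_j(g)=\int_{-\pi}^{\pi}e^{iju}g(u)\,du$. We use two standard facts. The Riemann–Lebesgue lemma states that $c_j(g)\to0$ as $j\to\infty$. Parseval's equality states that $\pi\int_{-\pi}^{\pi}g^2=\sum_1^\infty|c_j(g)|^2$ whenever $g$ is real, is square integrable and has integral zero.

We say that $f$ has $r+1$ absolutely integrable derivatives if each of $f,\dots,f^{(r)}$ is an indefinite integral of an integrable function. This includes the case of integrable derivatives which exist at every point (Rudin (1987, Theorem 7.21)). The functions $f,\dots,f^{(r)}$ are then bounded and have one-sided limits at the endpoints.

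**THEOREM 1** (Hall). *Let $r\ge0$, and let the density $f$ have $r+1$ absolutely integrable derivatives on $(-\pi,\pi)$, with $f^{(k)}(\pi-)=f^{(k)}(-\pi+)$ whenever $0\le k<r$. Put $\Delta=f^{(r)}(\pi-)-f^{(r)}(-\pi+)$. Then as $m\to\infty$,*

$$M(n,m)=\frac{m}{n\pi}+\frac{\Delta^2}{(2r+1)\pi m^{2r+1}}+O(n^{-1})+o(m^{-2r-1}),\tag{1}$$

*where the first remainder is uniform in $m$ and the second does not depend on $n$.*

Since $n^{-1}=o(m/n)$, this gives Hall's remainder $o(m/n+m^{-2r-1})$. No relation between $m$ and $n$ is assumed, and $\Delta$ may vanish.

**PROOF.** Write $c_j=c_j(f)$. As $\hat c_j$ is an average of $n$ independent variables with mean $c_j$ and modulus one, $E|\hat c_j-c_j|^2=(1-|c_j|^2)/n$. The error $\hat f_n-f$ has integral zero, and its $j$th coefficient is $\hat c_j-c_j$ for $1\le j\le m$ and $-c_j$ for $j>m$. Apply Parseval's equality to it and take expectations:

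$$\pi M(n,m)=\frac mn-\frac1n\sum_{1}^{m}|c_j|^2+\sum_{m+1}^{\infty}|c_j|^2 .\tag{2}$$

The series $\sum|c_j|^2$ converges, so the middle term is $O(n^{-1})$.

Next use the integration by parts formula $-ij\,c_j(g)=c_j(g')-(-1)^j[g(\pi-)-g(-\pi+)]$ with $g=f,\dots,f^{(r)}$ in turn. Only the last boundary term survives, and so

$$(-ij)^{r+1}c_j=c_j(f^{(r+1)})-(-1)^j\Delta .\tag{3}$$

Thus $j^{2r+2}|c_j|^2\to\Delta^2$ by the Riemann–Lebesgue lemma, and the last term of (2) is $[\Delta^2+o(1)]\sum_{m+1}^\infty j^{-2r-2}$. By comparison with an integral, this sum lies between $(m+1)^{-2r-1}/(2r+1)$ and $m^{-2r-1}/(2r+1)$. This proves (1). ∎

**3. Interior jumps and reflected series.** Formula (2) requires only that $f$ be square integrable, so we may apply it to rougher densities. Let $V_r$ be the class of real functions $g$ of period $2\pi$ such that, on bounded intervals, $g^{(k)}$ is absolutely continuous for $0\le k<r$ and $g^{(r)}$ is of bounded variation. We identify functions which agree almost everywhere, and take $g^{(r)}$ to be right continuous. Let $J_r(g)$ be the sum of the squared jumps of $g^{(r)}$ in $(-\pi,\pi]$.

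Theorem 1 concerns the case of a single jump $-\Delta$ at $\pi$. Sums of squared jumps also arise in the MISE of kernel estimates; see van Eeden (1985) and Cline and Hart (1991).

**THEOREM 2.** *If the periodic extension of the density $f$ belongs to $V_r$, then (1) holds with $J_r(f)$ in place of $\Delta^2$.*

**PROOF.** In view of (2) it suffices to show that for every $g\in V_r$,

$$m^{2r+1}\sum_{m+1}^\infty|c_j(g)|^2\to J_r(g)/(2r+1).\tag{4}$$

We adapt the usual proof of Wiener's theorem on the atoms of a measure. Let $\mu$ be the finite signed measure $dg^{(r)}$ on $(-\pi,\pi]$. Integration by parts and periodicity give $(-ij)^{r+1}c_j(g)=\int e^{iju}\,d\mu(u)$. The left side of (4) therefore equals

$$\iint k_m(u-v)\,d\mu(u)\,d\mu(v),\qquad\text{where}\quad k_m(t)=m^{2r+1}\sum_{m+1}^\infty j^{-2r-2}e^{ijt}.$$

The integral comparison used above shows that $|k_m(t)|\le 1/(2r+1)$ and $k_m(0)\to1/(2r+1)$. Since the coefficients of $k_m$ decrease to zero, their differences telescope, and

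$$|(1-e^{it})k_m(t)|\le 2m^{2r+1}(m+1)^{-2r-2}\le 2/m .$$

Hence $k_m(u-v)\to0$ for distinct $u,v$ in $(-\pi,\pi]$. By dominated convergence the double integral tends to $(2r+1)^{-1}\int\mu(\{v\})\,d\mu(v)=J_r(g)/(2r+1)$. ∎

For a density on $(0,\pi)$, the cosine and sine estimates are respectively

$$\pi^{-1}+2\pi^{-1}\sum_1^m\hat a_j\cos jx\qquad\text{and}\qquad 2\pi^{-1}\sum_1^m\hat b_j\sin jx .$$

The two parts of Hall's Theorem 2 are the cases $s=2r+1$ and $s=2r$ of the next result.

**THEOREM 3** (Hall). *Let $s\ge0$, and let the density $f$ on $(0,\pi)$ have $s+1$ absolutely integrable derivatives, with $f^{(k)}(0+)=f^{(k)}(\pi-)=0$ whenever $0\le k<s$ and $s-k$ is even. Let $\check f_n$ be the cosine estimate if $s$ is odd, and the sine estimate if $s$ is even. Then as $m\to\infty$,*

$$\int_0^\pi E[\check f_n(x;m)-f(x)]^2\,dx=\frac m{n\pi}+\frac{2[f^{(s)}(0+)^2+f^{(s)}(\pi-)^2]}{(2s+1)\pi m^{2s+1}}+o(m/n+m^{-2s-1}).$$

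**PROOF.** Extend $f$ to a function $g$ of period $2\pi$, even in the cosine case and odd in the sine case. If $s-k$ is odd then $g^{(k)}$ is an even function, and has no jump at $0$ or $\pi$. If $s-k$ is even then its jumps there are $2f^{(k)}(0+)$ and $-2f^{(k)}(\pi-)$. Consequently $g\in V_s$ and $J_s(g)=4[f^{(s)}(0+)^2+f^{(s)}(\pi-)^2]$.

Applying Parseval's equality to $\check f_n-g$ on $(-\pi,\pi)$, we find that the MISE on $(0,\pi)$ is

$$\frac2{n\pi}\sum_1^m v_j+\frac1{2\pi}\sum_{m+1}^\infty|c_j(g)|^2,$$

where $v_j$ is the variance of $\cos jX_1$ or of $\sin jX_1$, as appropriate. With $a_j+ib_j=Ee^{ijX_1}$, these variances are $\tfrac12(1+a_{2j})-a_j^2$ and $\tfrac12(1-a_{2j})-b_j^2$. Both tend to $\tfrac12$, since $a_j$ and $b_j$ are square summable. The first term is therefore $m/n\pi+o(m/n)$, and the second is given by (4). ∎
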